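\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title[Sharp Stability Thresholds for Optimal Colorings]{Sharp Stability Thresholds for Optimal Colorings of the Max $k$-Cut Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the \emph{max $k$-cut game} every vertex of a graph picks one of $k$ colors and earns one unit for each neighbor colored differently. On unweighted graphs, optimal colorings are known to resist coalitions of at most $7$ players, while for $k\ge 3$ they may yield to a coalition of $16$. We close this gap: optimal colorings are $9$-strong equilibria when $k=3$, and neither this value nor the value $7$ for $k\ge4$ can be increased. More generally, for every integer $g\ge1$ we find the least size, over all unweighted graphs, of a coalition that leaves an optimal coloring with a gain of at least $g$ for each member. It is $2\lceil 9g/2\rceil$ for $k=3$ and $\lceil 3\varphi^2g\rceil$ for $k\ge4$, where $\varphi$ is the golden ratio. For every $k\geq 3$ we also obtain two sharp results on coalitions of any size. Optimal colorings are $(1+\frac1{2k})$-approximate strong equilibria, even with nonnegative edge weights, and they are exact strong equilibria on unweighted graphs of maximum degree at most $2k+1$.
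\end{abstract}

\maketitle

\section{Introduction}

The max $k$-cut problem asks for an assignment of $k$ colors to the vertices of a graph under which as many edges as possible have ends of different colors. It describes the sharing of a few resources, such as channels or time slots, among agents who disturb each other when they use the same one. The problem is NP-hard already for two colors \cite{Karp,GJS}.

In the \emph{max $k$-cut game} each vertex chooses its own color and counts only its own edges. An \emph{optimal coloring}, that is, a solution of the max $k$-cut problem, is always a Nash equilibrium. It is harder to tell whether it withstands groups. A coloring is a \emph{strong equilibrium} (SE) \cite{Aumann} if no coalition can change colors to the strict advantage of all its members, and a \emph{$q$-strong equilibrium} ($q$-SE) if no coalition of at most $q$ players can do so.

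Gourv\`es and Monnot \cite{GM1,GM2} studied weighted graphs. They proved that an optimal coloring is an SE for $k=2$, and that for $k\ge3$ it is a $3$-SE but possibly not a $4$-SE. For unweighted graphs, Carosi, Fioravanti, Gual\`a and Monaco \cite{CFGM} showed that an optimal coloring is a $5$-SE, and that it is an SE if the maximum degree is at most $2k-1$. They conjectured that it is always an SE. Later, Garuglieri, Madeo, Mocenni, Palma and Rinaldi \cite{GMMPR} raised $5$ to $7$. Their theorem is the starting point of this paper.

Proofs of the conjecture were announced in \cite{MMPR,PRM}. However, Gogoi \cite{Gogoi} has recently disproved it: for each $k\ge3$ he gave an unweighted graph with an optimal coloring that is abandoned by $16$ players, each of whom gains one unit. The examples below confirm independently that the conjecture is false. Thus the largest $q$ for which all optimal colorings are $q$-SE was known to lie between $7$ and $15$.

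\medskip
\noindent\textbf{Our results.}
We determine this number for every $k\geq3$, as the first case of a formula covering gains of every size. For an integer $g\ge1$, let $N_k(g)$ be the least size of a coalition that, in some unweighted graph, can leave an optimal $k$-coloring so that each member gains at least $g$. Put
\[
\varphi=\frac{1+\sqrt5}{2},\qquad \lambda=3\varphi^2=3\varphi+3=7.854\ldots
\]
Our main result, Theorem \ref{thm:main}, states that
\[
N_3(g)=2\left\lceil \frac{9g}{2}\right\rceil,\qquad\qquad N_k(g)=\lceil\lambda g\rceil\quad(k\ge4).
\]
For $g=1$ it says that optimal $3$-colorings of unweighted graphs are $9$-SE but need not be $10$-SE, and that the bound $7$ of \cite{GMMPR} is exact for all $k\ge4$.

We then consider coalitions of unlimited size, again for $k\ge3$. In a Nash equilibrium every player earns at least a fraction $1-\frac1k$ of its degree; this is the estimate behind the price of anarchy of the game (see \cite{GM2,KPR}). So no deviation multiplies a payoff by more than $1+\frac1{k-1}$. We show that optimal colorings are $(1+\frac1{2k})$-approximate SE, also with nonnegative weights, and that this factor is attained on an unweighted graph (Theorem \ref{thm:factor}). Finally, for unweighted graphs, we replace the degree bound $2k-1$ of \cite{CFGM} by $2k+1$, which is the best possible (Theorem \ref{thm:degree}).

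Section 2 fixes the notation and recalls the results that we sharpen. In Section 3 we reduce the computation of $N_k(g)$ to a system of quadratic inequalities and solve it. Section 4 treats coalitions of arbitrary size, and Section 5 collects some consequences and questions.

\section{Preliminaries}

Let $G=(V,E)$ be a finite simple graph, unweighted unless we say otherwise, and let $K=\{0,\dots,k-1\}$ be the set of colors. Throughout, $k\ge3$. We write $\delta(v)$ for the degree of $v$ and $G(C)$ for the subgraph induced by $C\subseteq V$.

A \emph{coloring} is a vector $\sigma\in K^V$. An edge is \emph{cut} if its ends have different colors, and \emph{monochromatic} otherwise. The \emph{payoff} $\mu_v(\sigma)$ is the number of cut edges at $v$, and $\mu_C(\sigma)=\sum_{v\in C}\mu_v(\sigma)$. The \emph{cut value} $S(\sigma)$ is the number of cut edges of $G$, and $\Delta S(\sigma,\gamma)=S(\gamma)-S(\sigma)$. A coloring is \emph{optimal} if it maximizes $S$. We denote by $M_T(\sigma)$ the number of monochromatic edges of $G(T)$. In a weighted graph, edges are counted with their weights.

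A nonempty \emph{coalition} $C$ \emph{deviates} from $\sigma$ to $\gamma$ if $C=\{v:\gamma_v\ne\sigma_v\}$. In particular, every member changes color. The \emph{gain} of $v\in C$ is
\[
g_v=\mu_v(\gamma)-\mu_v(\sigma),
\]
and the deviation is \emph{strong} if all the gains are positive. The coloring $\sigma$ is a $q$-SE if it admits no strong deviation with $|C|\le q$, and an SE if it admits none at all. For $\theta\geq1$, it is a \emph{$\theta$-approximate SE} if no deviation satisfies $\mu_v(\gamma)>\theta\mu_v(\sigma)$ for all $v\in C$. Allowing members who keep their color would change neither these notions nor $N_k(g)$, since such members can be left out.

A \emph{type} is an ordered pair $ab$ of distinct colors. Given a deviation, the members of type $ab$ form the set
\[
C_{ab}=\{v\in C:\sigma_v=a,\ \gamma_v=b\}.
\]

The two results closest to ours are the following. Our proofs do not depend on them.

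\begin{theorem}[Thm.~3 from \cite{GMMPR}]
On an unweighted graph, every optimal coloring is a $7$-SE. In other words, $N_k(1)\ge8$.
\end{theorem}

\begin{theorem}[Thm.~2 and Sect.~2 from \cite{Gogoi}]
For every $k\ge3$ we have $N_k(1)\le16$.
\end{theorem}

We shall read our results in the following setting.

\begin{example}\label{ex:exams}
A university holds its exams in $k$ sessions. Two lecturers are adjacent if their courses have students in common, and they \emph{clash} if their exams fall in the same session. The administration publishes a timetable with the fewest possible clashes. A strong deviation is an agreement among some lecturers to move their exams so that each of them has fewer clashes, at the expense of the others.
\end{example}

\section{The smallest deviating coalitions in unweighted graphs}

We compare $\sigma$ with all the colorings in which only a part of the coalition has moved. For $T\subseteq C$, let $\gamma^T$ agree with $\gamma$ on $T$ and with $\sigma$ elsewhere, and put
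\begin{align*}
P_T&=\big|\{\{u,v\}\in E:\ u,v\in T,\ \sigma_u=\sigma_v,\ \gamma_u\ne\gamma_v\}\big|,\\
B_T&=\big|\{\{u,v\}\in E:\ v\in T,\ u\in C\setminus T,\ \sigma_u=\gamma_v\}\big|.
\end{align*}
For $T=C$, the next lemma is the double counting of \cite[Lemma 1]{GMMPR}; see also \cite[Lemma 7]{Gogoi}.

\begin{lemma}\label{lem:partial}
Let $C$ deviate from $\sigma$ to $\gamma$ and let $T\subseteq C$. Then
\[
\Delta S(\sigma,\gamma^T)\ \ge\ \sum_{v\in T}g_v-P_T-B_T,
\]
with equality if $M_C(\gamma)=0$.
\end{lemma}

\begin{proof}
The payoffs of the members of $T$ count the edges inside $T$ twice and the edges leaving $T$ once. Hence
\[
\Delta S(\sigma,\gamma^T)=\sum_{v\in T}g_v+\sum_{v\in T}\big(\mu_v(\gamma^T)-\mu_v(\gamma)\big)-\big(M_T(\sigma)-M_T(\gamma)\big).
\]
For $v\in T$, the difference $\mu_v(\gamma^T)-\mu_v(\gamma)$ is the number of neighbors $u\in C\setminus T$ with $\gamma_u=\gamma_v$, minus the number of those with $\sigma_u=\gamma_v$. So the second sum is at least $-B_T$. Moreover, $M_T(\sigma)-M_T(\gamma)\le P_T$. Both estimates are equalities when $M_C(\gamma)=0$.
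\end{proof}

To build examples we follow the scheme of \cite{Gogoi}, in which the coalition is attached to an \emph{anchor graph} whose coloring is rigid. The anchor used there is complete multipartite. In Section 4 we shall need one of small degree, so we arrange along a grid the standard gadget in which two vertices joined to the same $(k-1)$-clique must share a color.

\begin{lemma}\label{lem:anchor}
Let $H$ be a graph with vertex set $C$, and let $f_v(c)$, for $v\in C$ and $c\in K$, be nonnegative integers. For $\tau\in K^C$ put
\[
\Phi(\tau)=M_C(\tau)+\sum_{v\in C}f_v(\tau_v).
\]
There are a graph $G$ with $G(C)=H$ and a proper coloring $\rho$ of $G(V\setminus C)$ such that:
\begin{enumerate}
\item each $v\in C$ has exactly $f_v(c)$ neighbors of color $c$ outside $C$;
\item every vertex outside $C$ has degree at most $2k$;
\item every minimizer of $\Phi$, extended by $\rho$, is an optimal coloring of $G$.
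\end{enumerate}
\end{lemma}

\begin{proof}
Take an $L\times L$ grid, where $L$ exceeds both $\sum_{v,c}f_v(c)$ and $\min\Phi$. For each node $z$ of the grid create a \emph{block}, made of a $k$-clique $\{w_{z,c}:c\in K\}$ and of $(k-1)$-cliques $Q_{z,c}$, $c\in K$, with $w_{z,c}$ joined to all of $Q_{z,c}$. For each edge $zz'$ of the grid and each color $c$, add a vertex $\ell_{zz',c}$ joined to all of $Q_{z,c}\cup Q_{z',c}$. This is the anchor graph. Let $\rho$ give the color $c$ to $w_{z,c}$ and $\ell_{zz',c}$, and the other $k-1$ colors to the vertices of $Q_{z,c}$.

Reserve $f_v(c)$ rows of the grid for each pair $(v,c)$, using no row twice. For each of these rows, join $v$ to $w_{z,c}$, where $z$ is the first node of the row. This gives (1). The three kinds of anchor vertices have degrees at most $2k-1$, $k+3$ and $2k-2$, which gives (2).

The extension of $\tau\in K^C$ by $\rho$ has $\Phi(\tau)$ monochromatic edges. So for (3) we must show that any coloring $\tau$ of $G$ has at least $\min\Phi$ of them. Suppose that $j$ of its monochromatic edges lie in the anchor graph. We may assume $j<L$. Each anchor edge meets exactly one block. Call a node \emph{clean} if no monochromatic anchor edge meets its block. If $z$ is clean, the vertices $w_{z,c}$ have distinct colors, and each $\ell_{zz',c}$ has the color of $w_{z,c}$. Therefore adjacent clean nodes $z,z'$ give the same color to $w_{z,c}$ and $w_{z',c}$.

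At most $j$ nodes are not clean. Thus some column, and all but at most $j$ rows, are entirely clean, and together they form a connected set. After a permutation of the colors in $\tau$, the vertex $w_{z,c}$ has color $c$ for all nodes $z$ of these rows. Hence at least $\sum_v f_v(\tau_v)-j$ edges between $C$ and the anchor graph are monochromatic. The total is at least $j+M_C(\tau)+\sum_vf_v(\tau_v)-j\ge\min\Phi$.
\end{proof}

We can now remove the graph from the problem. Let $X=(x_{ab})$ be a nonnegative real square matrix with zero diagonal, and let $|X|$ be the sum of its entries. For $t=(t_{ab})$ with $0\le t_{ab}\le x_{ab}$, put
\begin{equation}\label{eq:F}
F_X(t)=\sum_a\sum_{b<c}t_{ab}t_{ac}+\sum_{a,b,c}t_{ab}(x_{bc}-t_{bc})-\sum_{a,b}t_{ab}.
\end{equation}
For a set $A$ of types, let $F_X(A)$ be the value obtained with $t_{ab}=x_{ab}$ for $ab\in A$ and $t_{ab}=0$ otherwise. We call $X$ \emph{admissible} if $X\neq0$ and $F_X(A)\ge0$ for every $A$. Since $F_X$ is affine in each variable separately, we then have $F_X(t)\ge0$ for all $t$ in the above range.

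\begin{prop}\label{prop:reduction}
$N_k(g)$ is the minimum of $g|X|$ over the admissible $k\times k$ matrices $X$ for which $gX$ has integer entries.
\end{prop}

\begin{proof}
Let $C$ deviate from $\sigma$ to $\gamma$, let $T\subseteq C$, and set $x_{ab}=|C_{ab}|/g$ and $t_{ab}=|T\cap C_{ab}|/g$. Bounding edges by pairs of vertices, we get
\begin{equation}\label{eq:pairs}
P_T+B_T-g|T|\le g^2F_X(t).
\end{equation}
Equality holds if any two members with different colors in $\gamma$ are adjacent. If $\sigma$ is optimal and all the gains are at least $g$, the left side of \eqref{eq:pairs} is nonnegative by Lemma \ref{lem:partial}. So $X$ is admissible, and $|C|=g|X|$.

Conversely, let $X$ be admissible with $gX$ integral. Take a set $C$ with $gx_{ab}$ vertices of each type $ab$; this defines $\sigma$ and $\gamma$ on $C$. Let $H$ join $u$ and $v$ exactly when $\gamma_u\ne\gamma_v$. Put $f_v(\sigma_v)=g$, let $f_v(\gamma_v)$ be the number of neighbors $u$ of $v$ in $H$ with $\sigma_u=\sigma_v$, and put $f_v(c)=M_C(\sigma)+g|C|$ for every other color $c$. The last number is $\Phi(\sigma)$. Take $G$ and $\rho$ from Lemma \ref{lem:anchor}, and extend $\sigma$ and $\gamma$ by $\rho$. Then every member of $C$ gains exactly $g$.

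It remains to see that $\sigma$ minimizes $\Phi$. If $\tau_v\notin\{\sigma_v,\gamma_v\}$ for some $v$, then $\Phi(\tau)\ge f_v(\tau_v)=\Phi(\sigma)$. Otherwise $\tau=\gamma^T$ for some $T$. Both Lemma \ref{lem:partial} and \eqref{eq:pairs} now hold with equality, so $\Phi(\gamma^T)-\Phi(\sigma)=g^2F_X(t)\ge0$.
\end{proof}

For a matrix $X$ as above we write
\[
r_a=\sum_bx_{ab},\qquad e_a=\sum_{b<c}x_{ab}x_{ac}.
\]
Part (2) of the next lemma is a quantitative form of the fact that each member moves to a color left by another member (\cite[Prop.~1]{CFGM}, \cite[Prop.~3]{GMMPR}).

\begin{lemma}\label{lem:basic}
Let $X$ be admissible.
\begin{enumerate}
\item $\sum_ae_a\ge|X|$.
\item If $x_{ab}>0$, then $r_b\ge1$.
\item For $s>1$, the matrix $sX$ is admissible and satisfies (1) strictly.
\item The principal submatrix on $J=\{a:r_a\ge1\}$ is admissible, all its row sums are at least $1$, and $|J|\ge3$.
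\end{enumerate}
\end{lemma}

\begin{proof}
For (1) let $A$ consist of all types, and for (2) take $A=\{ab\}$. Scaling by $s$ multiplies the two nonnegative sums in \eqref{eq:F} by $s^2$ and the last sum by $s$, which proves (3). By (2), the set $J$ is nonempty and the columns outside $J$ vanish. So passing to the submatrix changes neither $r_a$ for $a\in J$ nor $F_X(A)$ for $A\subseteq J\times J$. If $|J|\le2$, all the $e_a$ of the submatrix vanish, against (1).
\end{proof}

The next two propositions contain the lower bounds.

\begin{prop}\label{prop:three}
Every admissible $3\times3$ matrix has $|X|\ge9$. If $|X|=9$ then, up to renaming the colors,
\begin{equation}\label{eq:star}
x_{01}=x_{02}=3,\qquad x_{10}=x_{20}=\tfrac32,\qquad x_{12}=x_{21}=0.
\end{equation}
\end{prop}

\begin{proof}
It is enough to prove the second statement. Indeed, the matrix \eqref{eq:star} has $\sum_ae_a=|X|$, so by Lemma \ref{lem:basic}(3) it is not obtained by scaling up a smaller admissible matrix.

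Let $|X|=9$, and let $r_0$ be the largest row sum. All row sums are at least $1$, so $3\le r_0\le7$. Since $e_a\le r_a^2/4$, Lemma \ref{lem:basic}(1) gives
\[
36\le r_0^2+r_1^2+r_2^2\le r_0^2+(8-r_0)^2+1.
\]
The right side is at most $35$ for $3\le r_0\le5$, hence $r_0>5$. For $i=1,2$ write $u_i=x_{0i}$ and $y_i=x_{i0}$. Put $z_1=x_{12}$, $z_2=x_{21}$, $Y=y_1+y_2$ and $Z=z_1+z_2$. Define $\omega$, $p$ and $\xi$ by
\[
r_0=6-\omega,\qquad p=2-\frac\omega2,\qquad u_1=1+p+\xi,\qquad u_2=1+p-\xi.
\]
Then $-1\le\omega<1$, $p>3/2$ and $Y=3+\omega-Z$.

We apply admissibility to the set of all types and to the sets $\{12,21\}$, $\{01,10,12,21\}$ and $\{02,20,12,21\}$. In this order, they give
\begin{align}
u_1u_2+y_1z_1+y_2z_2&\ge9,\label{eq:a}\\
y_2z_1+y_1z_2&\ge Z,\label{eq:b}\\
y_1(u_2-1)+z_1Y&\ge u_1+Z,\label{eq:c}\\
y_2(u_1-1)+z_2Y&\ge u_2+Z.\label{eq:d}
\end{align}
The sum of \eqref{eq:a} and \eqref{eq:b} is $u_1u_2+(Y-1)Z\ge9$, that is,
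\begin{equation}\label{eq:first}
(2+\omega-Z)Z-3\omega+\frac{\omega^2}4\ \ge\ \xi^2.
\end{equation}
This has two consequences.
\begin{itemize}
\item \emph{We have $u_1,u_2>1$.} Indeed $(Y-1)Z\le(2+\omega)^2/4<9/4$, so $u_1u_2>6$, while $u_1+u_2\le7$.
\item \emph{We have $3\omega\le2Z$, and hence $Y\le3$.} Otherwise $0\le Z<3\omega/2<1+\omega/2$. The left side of \eqref{eq:first} increases with $Z$ in this range, so it is at most its value $-\omega^2/2<0$ at $Z=3\omega/2$, a contradiction.
\end{itemize}
Multiply \eqref{eq:c} by $u_1-1=p+\xi$ and \eqref{eq:d} by $u_2-1=p-\xi$, and add:
\[
Y(p^2-\xi^2)+Y\big(pZ+\xi(z_1-z_2)\big)\ge2p^2+2\xi^2+2p+2pZ.
\]
Rearranging, completing the square in $\xi$, and using $|z_1-z_2|\le Z$ and $Y\le3$, we obtain
\[
p\big[(Y-2)(p+Z)-2\big]\ge(Y+2)\xi^2-Y\xi(z_1-z_2)\ge-\frac{Y^2Z^2}{4(Y+2)}\ge-\frac9{20}Z^2.
\]
Divide by $p>3/2$ and substitute the values of $Y$ and $p$:
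\begin{equation}\label{eq:second}
\frac32\omega-Z-\frac{\omega^2}2+\frac32\omega Z-Z^2\ \ge\ -\frac3{10}Z^2.
\end{equation}
Adding twice \eqref{eq:second} to \eqref{eq:first} yields $4\omega Z-3Z^2-\frac34\omega^2\ge\xi^2-\frac35Z^2$, or equivalently
\[
\frac1{12}(2Z-3\omega)(14Z-3\omega)+\frac{Z^2}{15}+\xi^2\le0.
\]
All three terms are nonnegative. So $Z=\xi=0$, and then $\omega=0$. Thus $u_1=u_2=3$ and $Y=3$, and \eqref{eq:c} and \eqref{eq:d} force $y_1=y_2=3/2$.
\end{proof}

\begin{prop}\label{prop:golden}
Every admissible matrix has $|X|\ge\lambda$.
\end{prop}

\begin{proof}
Suppose that $|X|<\lambda$. By Lemma \ref{lem:basic}(4) we may assume that $X$ has order $m\ge3$ and that all its row sums are at least $1$. Then $m\le7$, and $m\ne3$ by Proposition \ref{prop:three}. A row has at most $m-1$ nonzero entries, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
e_a\le\frac{m-2}{2(m-1)}\,r_a^2.
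\end{equation}

\medskip
\noindent\textbf{Case a: $m\in\{5,6,7\}$.}
Scale $X$ up so that $|X|=8$. By convexity, $\sum_ar_a^2\le(9-m)^2+m-1$. By \eqref{eq:CS}, the sum $\sum_ae_a$ is at most $15/2$, $28/5$ and $25/6$, respectively. This contradicts Lemma \ref{lem:basic}(1).

\medskip
\noindent\textbf{Case b: $m=4$.}
Scale $X$ up so that $|X|=\lambda$. Then $\sum_ae_a>\lambda$ by Lemma \ref{lem:basic}(3). Let $r_0$ be the largest row sum. Write $r_a=1+\varepsilon_a$ and $\varepsilon=\varepsilon_1+\varepsilon_2+\varepsilon_3$, so that $r_0=3\varphi-\varepsilon$. By \eqref{eq:CS} we have $\sum_ar_a^2>3\lambda$, which means that $\sum_a\varepsilon_a^2>\lambda+4$. Since $\sum_a\varepsilon_a^2\le\varepsilon_0\sum_a\varepsilon_a=\varepsilon_0(\lambda-4)$, we get
\[
\varepsilon=\lambda-4-\varepsilon_0<\lambda-4-\frac{\lambda+4}{\lambda-4}<\frac45.
\]
Put $u_i=x_{0i}$, $W=\frac12\sum_{i=1}^3(u_i-r_0/3)^2$ and $R=e_1+e_2+e_3$. Then
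\[
e_0=\frac{r_0^2}3-W=\lambda-2\varphi\varepsilon+\frac{\varepsilon^2}3-W,
\]
and therefore
\begin{equation}\label{eq:R}
R>2\varphi\varepsilon-\frac{\varepsilon^2}3+W.
\end{equation}
On the other hand, \eqref{eq:CS} gives $R\le1+\frac23\varepsilon+\frac13\varepsilon^2$. As $\varepsilon<4/5$ and $2\varphi>16/5$, it follows that
\begin{equation}\label{eq:W}
0\le W<1-\Big(2\varphi-\frac23-\frac23\varepsilon\Big)\varepsilon\le1-2\varepsilon.
\end{equation}
Hence $\varepsilon<1/2$, and \eqref{eq:R} implies $R>3\varepsilon$. We reach a contradiction by proving that $e_i\le3\varepsilon_i$ for $i=1,2,3$.

Let $\{i,j,l\}=\{1,2,3\}$ and $d=r_0/3-u_i=\varphi-\varepsilon/3-u_i$. The three differences that define $W$ add up to zero, so $W\ge\frac34d^2\ge\frac67d-\frac{12}{49}$. Since $\frac67\varphi-\frac{12}{49}>1$, comparison with \eqref{eq:W} gives
\[
u_i>2\varepsilon.
\]
Admissibility for $A=\{0i,ij\}$ reads $u_i(r_i-x_{ij})+x_{ij}r_j\ge u_i+x_{ij}$, that is, $x_{ij}(u_i-\varepsilon_j)\le u_i\varepsilon_i$. As $1/(1-s)\le1+2s$ for $0\le s\le1/2$, we obtain $x_{ij}\le\varepsilon_i(1+2\varepsilon_j/u_i)$. The same holds with $l$ in place of $j$. Thus $z=x_{ij}+x_{il}$ satisfies
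\[
z\le\varepsilon_i\Big(2+\frac{2\varepsilon}{u_i}\Big)\le3\varepsilon_i.
\]
Finally,
\[
e_i=(r_i-z)z+x_{ij}x_{il}\le z\Big(1+\varepsilon_i-\frac34z\Big).
\]
If $z\ge\frac43\varepsilon_i$, this is at most $z\le3\varepsilon_i$. Otherwise it is at most $\frac43\varepsilon_i\cdot\frac32=2\varepsilon_i$.
\end{proof}

The matching constructions have a central color, which exchanges players with two or three other colors.

\begin{prop}\label{prop:upper}
For every integer $g\ge1$ we have $N_3(g)\le2\lceil9g/2\rceil$, and $N_k(g)\le\lceil\lambda g\rceil$ for $k\ge4$.
\end{prop}

\begin{proof}
We use Proposition \ref{prop:reduction}. Let $s\in\{2,3\}$, and let the only nonzero entries of $gX$ be integers $u_i=gx_{0i}\ge g$ and $y_i=gx_{i0}\ge g$, for $1\le i\le s$. We shall choose them so that
\begin{equation}\label{eq:all}
\sum_{i<j}u_iu_j\ge g\sum_i(u_i+y_i).
\end{equation}
Given a set $A$ of types, let $I$ and $I'$ be the sets of those $i\in\{1,\dots,s\}$ with $0i\in A$ and with $i0\in A$, respectively. Put $U=\sum_{i\notin I}u_i$. If $|I|=s$, then $F_X(A)\ge0$ by \eqref{eq:all}. Otherwise $U\ge g$, and
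\[
g^2F_X(A)=\sum_{i\in I\setminus I'}u_i(y_i-g)+\sum_{i\in I'\setminus I}y_i(U-g)+\sum_{\substack{i,j\in I\\ i<j}}u_iu_j+\sum_{i\in I\cap I'}\big(y_i(U-g)-gu_i\big).
\]
The first two sums are nonnegative. So, besides \eqref{eq:all}, we only need to check that the last two have a nonnegative total when $0<|I|<s$.

\medskip
\noindent\textbf{Case a: $k=3$.}
Take $s=2$. The conditions are \eqref{eq:all}, $y_1(u_2-g)\ge gu_1$ and $y_2(u_1-g)\ge gu_2$. For even $g$, all three are equalities with $u_1=u_2=3g$ and $y_1=y_2=3g/2$, and the total is $9g$. For odd $g$, take
\[
u_1=3g,\qquad u_2=3g+1,\qquad y_1=\frac{3g-1}2,\qquad y_2=\frac{3g+1}2.
\]
The total is $9g+1$, and the three conditions hold with slack $2g$, $(g-1)/2$ and $0$.

\medskip
\noindent\textbf{Case b: $k\ge4$.}
Take $s=3$ and $y_1=y_2=y_3=g$. Let $u_1,u_2,u_3$ differ by at most one and have sum $h=\lceil3\varphi g\rceil$. The total is $h+3g=\lceil\lambda g\rceil$. From $h\ge3\varphi g$ we get $h^2/3\ge g(h+3g)$. The right side is an integer and $\sum_{i<j}u_iu_j=\lfloor h^2/3\rfloor$, so \eqref{eq:all} holds.

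Let $\{i,j,l\}=\{1,2,3\}$. For $I=\{i\}$ we need the first inequality below. For $I=\{i,j\}$, the terms $g(u_l-g-u_i)$ and $g(u_l-g-u_j)$ are nonpositive. The worst case is then $I\subseteq I'$, where we need the second:
\[
u_j+u_l\ge u_i+g,\qquad\qquad (u_i-g)(u_j-g)+2gu_l-3g^2\ge0.
\]
For $g=1$ the $u_i$ are $2,2,1$, and both hold by inspection. For $g\ge2$ we have $h\ge3\lceil3g/2\rceil$: this is clear for even $g$, and for odd $g\ge3$ it follows from $h>4.85g>4.5g+1$. Hence all the $u_i$ are at least $3g/2\ge g+1$, which implies both inequalities.
\end{proof}

The main result follows.

\begin{theorem}\label{thm:main}
For every integer $g\ge1$,
\[
N_3(g)=2\left\lceil\frac{9g}2\right\rceil\qquad\text{and}\qquad N_k(g)=\left\lceil\frac{9+3\sqrt5}{2}\,g\right\rceil\quad\text{for all }k\ge4.
\]
In particular, on unweighted graphs, every optimal coloring is a $9$-SE if $k=3$ and a $7$-SE if $k\ge4$, and neither number can be increased.
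\end{theorem}

\begin{proof}
The upper bounds are in Proposition \ref{prop:upper}. Propositions \ref{prop:reduction} and \ref{prop:golden} give $N_k(g)\ge\lambda g$. Propositions \ref{prop:reduction} and \ref{prop:three} give $N_3(g)\ge9g$, and show that equality requires $3g/2$ to be an integer. So $N_3(g)\ge9g+1$ for odd $g$. For the last statement, gains are integers, $N_3(1)=10$, and $N_k(1)=8$ for $k\ge4$.
\end{proof}

In Example \ref{ex:exams}, with four sessions, eight lecturers may be enough to upset the timetable. Five of them leave session $0$ for sessions $1,1,2,2,3$, and one from each of the sessions $1,2,3$ moves to session $0$. With three sessions at least ten lecturers are needed.

\begin{remark}
The lower bounds use optimality only through the inequalities $S(\gamma^T)\le S(\sigma)$ for $T\subseteq C$. Thus a $3$-coloring of an unweighted graph is a $9$-SE as soon as its cut cannot be enlarged by recoloring at most nine vertices. Local search finds such a coloring in polynomial time, since it makes at most $|E|$ improvements.
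\end{remark}

\section{The gain of coalitions of arbitrary size}

We now bound the gain of a coalition in terms of its payoff. For this we compare $\sigma$ also with colorings in which a member takes neither its old color nor its new one.

\begin{prop}\label{prop:average}
Let $\sigma$ be an optimal coloring of a graph with nonnegative edge weights, and let $C$ deviate from $\sigma$ to $\gamma$, so that every member of $C$ changes color. Then
\[
2k\sum_{v\in C}g_v\le\mu_C(\sigma).
\]
\end{prop}

\begin{proof}
Consider the following list of colorings. In the last two items, the vertices not mentioned keep their colors from $\sigma$.
\begin{itemize}
\item The coloring $\gamma$, listed $k+1$ times.
\item For each unordered pair $\{a,b\}$ of distinct colors, the \emph{swap} of $a$ and $b$, in which $C_{ab}$ takes the color $b$ and $C_{ba}$ takes the color $a$.
\item For each ordered pair $(a,b)$ of distinct colors, a random coloring $\tau^{a,b}$, whose \emph{center} is $a$. Choose uniformly a permutation $\pi$ of $K\setminus\{a\}$ without fixed points. All the sets $C_{ca}$ take the color $a$, the set $C_{ab}$ keeps the color $a$, and each $C_{ac}$ with $c\ne b$ takes the color $\pi(c)$.
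\end{itemize}
The \emph{mass} of an event is the expected number of colorings of the list in which it occurs.

A member of type $ab$ has the color $b$ in the copies of $\gamma$, in one swap, and in the $k-1$ colorings with center $b$. This has mass $2k+1$. It can have a given color $c\notin\{a,b\}$ only in the $k-2$ colorings $\tau^{a,b'}$ with $b'\ne b$. In each of them this has probability $1/(k-2)$, so the mass is $1$.

For an edge $e$, let $D(e)$ be the mass of the event that $e$ is monochromatic if $e$ is cut in $\sigma$, and minus the mass of the event that $e$ is cut otherwise. Let $w_e$ be the weight of $e$. No coloring has a larger cut than $\sigma$, so $\sum_ew_eD(e)\ge0$. Next, put
\[
D'(e)=|e\cap C|\cdot\big((2k+1)\,\mathbf 1[e\text{ is cut in }\sigma]-2k\,\mathbf 1[e\text{ is cut in }\gamma]\big).
\]
Then $\sum_ew_eD'(e)=\mu_C(\sigma)-2k\sum_{v\in C}g_v$, and it suffices to prove that $D(e)\le D'(e)$ for every edge.

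Both numbers vanish if $e$ misses $C$. Otherwise, let one end of $e$ have type $ab$. Table \ref{tab:edges} lists all the possibilities for the other end.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Other end of $e$ & $D(e)$ & $D'(e)$\\
\hline\hline
outside $C$, color $a$ & $-(3k-1)$ & $-2k$\\
outside $C$, color $b$ & $2k+1$ & $2k+1$\\
outside $C$, color $c$ & $1$ & $1$\\
\hline
type $ab$ & $0$ & $0$\\
type $ac$ & $-4k$ & $-4k$\\
type $ba$ & $2$ & $2$\\
type $bc$ or $ca$ & $2$ & $2$\\
type $cb$ & $2k+2$ & $4k+2$\\
type $cd$ & $2$ & $2$\\
\hline
\end{tabular}
\medskip
\caption{Edges with an end of type $ab$. Different letters denote different colors.}
\label{tab:edges}
\end{table}

The values of $D'$ are immediate, and the first three values of $D$ follow from the masses computed above. Members of the same type always share a color. The remaining values of $D$ are obtained as follows.
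\begin{itemize}
\item \emph{Type $ac$.} The edge is cut in the copies of $\gamma$, in the swaps of $\{a,b\}$ and $\{a,c\}$, and in all colorings with center $a$, $b$ or $c$. The mass is $(k+1)+2+3(k-1)=4k$.
\item \emph{Type $ba$.} The edge is monochromatic exactly in $\tau^{a,b}$ and $\tau^{b,a}$.
\item \emph{Type $bc$.} The edge is monochromatic exactly in the swap of $\{a,b\}$ and in $\tau^{b,c}$. The colorings with center $a$ do not contribute because $\pi(b)\ne b$. Type $ca$ is the same case with the ends exchanged.
\item \emph{Type $cb$.} The edge is monochromatic in the copies of $\gamma$, in the colorings with center $b$, and when either end is sent to the old color of the other. The mass is $(k+1)+(k-1)+2$.
\item \emph{Type $cd$.} The edge is monochromatic exactly when either end is sent to the old color of the other. The mass is $2$.
\end{itemize}
In every row $D(e)\le D'(e)$.
\end{proof}

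A coalition of twelve players attains this bound.

\begin{prop}\label{prop:twelve}
For every $k\ge3$ there are an unweighted graph of maximum degree $2k+2$, an optimal coloring $\sigma$, and a deviation from $\sigma$ in which the payoff of each member rises from $2k$ to $2k+1$.
\end{prop}

\begin{proof}
Identify the colors $0,1,2$ with $\mathbb Z_3$. Let $C$ consist of the triples $v=(a,b,i)$ with $a\ne b$ in $\mathbb Z_3$ and $i\in\mathbb Z_2$, and put $\sigma_v=a$ and $\gamma_v=b$. With $c$ denoting the third element of $\mathbb Z_3$, define two permutations of $C$ by
\[
\alpha(v)=(b,a,i),\qquad\qquad
\beta(v)=\begin{cases}(b,c,i)&\text{if }b=a+1,\\(b,c,i+1)&\text{if }b=a-1.\end{cases}
\]
Let $H$ have the edges $\{v,\alpha(v)\}$ and $\{v,\beta(v)\}$ for $v\in C$, together with the twelve edges $\{(a,b,i),(a,c,j)\}$, $i,j\in\mathbb Z_2$. These twelve are the monochromatic edges of $\sigma$. The map $v\mapsto\{\alpha(v),\beta(v)\}$ is a bijection from $C$ onto them: the vertices with $b=a+1$ give the edges whose ends have equal last coordinates, and the other vertices give the rest.

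For $v=(a,b,i)$ set $f_v(a)=0$ and $f_v(b)=1$, and let $f_v$ be $2$ on the other $k-2$ colors. Apply Lemma \ref{lem:anchor} and extend $\sigma$ and $\gamma$ by $\rho$. The five neighbors of $v$ in $H$ have types $ac$, $ac$, $ba$, $bc$ and $ca$. So $\delta(v)=5+1+2(k-2)=2k+2$. The vertex $v$ meets two monochromatic edges in $\sigma$ and one in $\gamma$, as required.

It remains to prove that $\Phi(\tau)\ge12=\Phi(\sigma)$ for all $\tau\in K^C$. Let $s_v$ and $m_v$ be the indicators of $\tau_v=\sigma_v$ and of $\tau_v=\gamma_v$. Then $f_v(\tau_v)=2-2s_v-m_v$. The products $s_{\alpha(v)}s_{\beta(v)}$, $m_vs_{\alpha(v)}$ and $m_vs_{\beta(v)}$ each detect a monochromatic edge of $H$. No edge is detected twice, because $m_vs_{\alpha(v)}$ and $m_{\alpha(v)}s_v$ cannot both be $1$. Since $\alpha$ and $\beta$ are permutations, we get
\begin{align*}
\Phi(\tau)&\ge\sum_{v\in C}\Big[2-2s_v-m_v+s_{\alpha(v)}s_{\beta(v)}+m_v\big(s_{\alpha(v)}+s_{\beta(v)}\big)\Big]\\
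&=\sum_{v\in C}\Big[1+\big(1-s_{\alpha(v)}\big)\big(1-s_{\beta(v)}\big)+m_v\big(s_{\alpha(v)}+s_{\beta(v)}-1\big)\Big].
\end{align*}
If $s_{\alpha(v)}=s_{\beta(v)}=0$, the last bracket is $2-m_v\ge1$. Otherwise it is $1$ plus nonnegative terms. Hence $\Phi(\tau)\ge12$.
\end{proof}

\begin{theorem}\label{thm:factor}
Let $k\ge3$. Every optimal coloring of a graph with nonnegative edge weights is a $(1+\frac1{2k})$-approximate SE. No smaller factor is valid, even for unweighted graphs.
\end{theorem}

\begin{proof}
If every member of a deviating coalition had $\mu_v(\gamma)>(1+\frac1{2k})\mu_v(\sigma)$, summing over the members would contradict Proposition \ref{prop:average}. Proposition \ref{prop:twelve} rules out every smaller factor.
\end{proof}

\begin{theorem}\label{thm:degree}
Let $k\ge3$ and let $G$ be unweighted. If $C$ deviates from an optimal coloring, then
\[
(2k+2)\sum_{v\in C}g_v\le\sum_{v\in C}\delta(v).
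\]
In particular, if $G$ has maximum degree at most $2k+1$, every optimal coloring is an SE. The bound $2k+1$ cannot be increased.
\end{theorem}

\begin{proof}
Let $\sigma$ be the optimal coloring. Lemma \ref{lem:partial} with $T=C$ gives
\[
2\sum_{v\in C}g_v\le2P_C\le\sum_{v\in C}\big(\delta(v)-\mu_v(\sigma)\big).
\]
Adding the inequality of Proposition \ref{prop:average} proves the first claim. In a strong deviation all the gains are at least $1$, so the members have average degree at least $2k+2$. The last claim is Proposition \ref{prop:twelve}.
\end{proof}

In Example \ref{ex:exams}, with three sessions, no group of lecturers can upset the timetable if each course shares students with at most seven others.

\section{Conclusions and future developments}

For unweighted graphs and every $k\ge3$, we have found exactly how far the stability of optimal colorings extends in terms of the size of the coalition, the factor by which payoffs can grow, and the maximum degree.

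The example of Section 4 also answers a question on defective colorings. A $(k,d)$-coloring is a $k$-coloring in which each vertex has at most $d$ neighbors of its own color. One of the conjectures closing \cite{GMMPR} is that an optimal coloring is an SE whenever it is a $(k,2)$-coloring and the graph has no $(k,1)$-coloring. Add a disjoint, optimally colored copy of $K_{2k+1}$ to the graph of Proposition \ref{prop:twelve}. The resulting coloring meets both hypotheses and is not an SE.

Two directions seem natural. First, our examples are unrestricted apart from their degree, and larger coalitions may be needed within special classes such as planar graphs. Second, our sharpness statements concern particular optimal colorings. They do not decide whether a careful choice among the optimal colorings always provides an $8$-SE for $k\ge4$, or a $10$-SE for $k=3$.

\end{document}
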